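\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}

\title{Comparing Sliced and Independent Latin Hypercube Batches\\ by Breaking Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound on the optimal value of a stochastic program is commonly
estimated by averaging the optimal values of several sampled problems. Chen,
Lim, Qian, Linderoth, and Wright proved that, under a monotonicity condition,
this average has no larger variance when its batches of scenarios are slices
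of one Latin hypercube design than when they are independent Latin hypercube
designs. Their proof rests on the theory of negative quadrant dependence. In
this paper, we give a short, self-contained proof that computes no covariance
and uses no correlation inequality. Independent batches differ from sliced
ones only in that they may tie for a subinterval, and an interchange of two
values of a permutation shows that breaking a tie never hurts. The argument
holds for every batch size and number of batches, and for every nonnegative
convex loss in place of squared error.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sample average approximation (SAA) makes a stochastic program tractable by
replacing its expected cost with an average over a batch of $n$ scenarios. The
optimal value of the sampled problem is biased downward, so the mean of $t$
such values estimates a lower bound on the true optimum \citep{Mak1999}. The
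less this mean fluctuates, the more useful it is for judging a candidate
solution.

Latin hypercube sampling \citep{McKay1979} stratifies the scenarios within a
batch. \citet{Chen2014} proposed to stratify across batches as well, by
replacing independent Latin hypercube (ILH) batches with the sliced Latin
hypercube (SLH) designs of \citet{Qian2012}. Their main theorem
\citep[Theorem~3.3]{Chen2014} says that if the SAA optimal value is monotonic,
in a sense recalled below, then for all $n$ and $t$ the variance of the
estimator under SLH is at most its variance under ILH. The proof works out the
dependence between two batches, takes negative quadrant dependence from
\citet{Qian2012}, and applies a theorem of \citet{Lehmann1966}. This route
goes back to \citet{McKay1979}, whose comparison of Latin hypercube and Monte
Carlo sampling is the case $n=1$. For that case, \citet{Hoshino2000} obtained
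a weaker sufficient condition from an explicit variance formula.

In this paper, we compare the two estimators directly. Cut each stratum into
$t$ subintervals. Under ILH the batches draw their subintervals with
replacement, and under SLH they draw them without replacement. We pass from
the first scheme to the second by breaking the ties one at a time. Each step
replaces two equally likely values of the estimator by two values that have
the same sum and are no farther apart, and this proves the theorem.

The ideas behind this argument come from finite-population sampling.
\citet[Theorem~4]{Hoeffding1963} compared convex functions of sums drawn with
and without replacement. Closest in spirit to our lemma is the extension by
\citet{Karlin1974} to symmetric sampling plans and to functions satisfying
two-point exchange inequalities. Viewing a sample with replacement as a sample
without replacement in which items are repeated underlies the couplings of
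\citet{Luh2014} and \citet{BenHamou2018}. The convexity step is the usual one
in rearrangement inequalities \citep{Lorentz1953,Tchen1980}. Convex losses
were used to compare stratified designs by \citet{Goldstein2011}, and the
convex-loss form of our conclusion can also be deduced from the theory of
negative association \citep{JoagDev1983,Shao2000}. Our contribution is the
direct proof, which invokes none of these results.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:slh} generates both
schemes from one construction (\S~\ref{subsec:con}) and proves the theorem
(\S~\ref{subsec:mono}). It then recalls the application to two-stage programs
(\S~\ref{subsec:2stage}) and compares the argument with earlier ones
(\S~\ref{subsec:compare}). Section~\ref{sec:dis} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic Programs and Lower Bound Estimators}

Our notation follows \citet{Chen2014}. The problem is to minimize
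$\E[G(x,\xi)]$ over $x\in X$, with $\xi=(\xi^1,\dotsc,\xi^m)$ uniform on
$(0,1]^m$. A \emph{batch} is an $n\times m$ matrix $D=(\xi_{ik})$ whose rows
$\xi_1,\dotsc,\xi_n$ are scenarios. Its SAA optimal value, and the lower bound
estimator built from batches $D_1,\dotsc,D_t$, are
\begin{equation}\label{eq:lbe}
v_n(D):=\min_{x\in X}\frac1n\sum_{i=1}^n G(x,\xi_i),
\qquad
L_{n,t}:=\frac1t\sum_{r=1}^t v_n(D_r).
\end{equation}
The form of $v_n$ plays no part in the proof, where it may be any real-valued
measurable function.

\subsection{Latin Hypercube Sampling}

Write $Z_p:=\{1,\dotsc,p\}$. For $j=(\ell,k)\in Z_n\times Z_m$, \emph{stratum}
$j$ is the interval $((\ell-1)/n,\ell/n]$ on the $k$th axis. Let $B=(b_{ik})$
be an $n\times m$ array whose columns are permutations of $Z_n$, and let
$\Delta=(\delta_j)$ assign an \emph{offset} in $[0,1)$ to each stratum.
Together they determine a batch $D$ with one entry in every stratum:
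\begin{equation}\label{eq:design}
\xi_{ik}=\frac{\ell-\delta_{(\ell,k)}}{n},\qquad\text{where }\ell=b_{ik}.
\end{equation}
We write $H(\Delta;B):=v_n(D)$ for the value of this batch.

When its columns are independent uniform permutations, $B$ is an
\emph{ordinary Latin hypercube}. If in addition the offsets are independent
$U[0,1)$ variables, independent of $B$, then $D$ is an \emph{ordinary Latin
hypercube design}. The ILH scheme uses $t$ independent designs of this kind,
and its estimator is denoted by $L_{n,t}^{ILH}$.

\section{Sliced Latin Hypercube Sampling}\label{sec:slh}

\subsection{Construction}\label{subsec:con}

A \emph{pattern} $c$ assigns a symbol $c_{r,j}\in Z_t$ to each batch $r$ and
stratum $j$. Two batches are \emph{tied} in stratum $j$ if they have the same
symbol there. Algorithm~\ref{alg:pattern} turns a pattern into $t$ batches,
and we write $L_c$ for the resulting estimator \eqref{eq:lbe}.

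\begin{algorithm}[ht]
\caption{Generating Batches from a Pattern $c$}\label{alg:pattern}
\begin{itemize}
\item[] {\bf Step 1.} Draw, all independently, an ordinary Latin hypercube
$B_r$ for each batch $r$, a uniform permutation $\pi_j$ of $Z_t$ for each
stratum $j$, and a $U[0,1)$ variable $\gamma_{r,j}$ for each pair $(r,j)$.
\item[] {\bf Step 2.} Give batch $r$ the \emph{label}
$p_{r,j}:=\pi_j(c_{r,j})$ in stratum $j$.
\item[] {\bf Step 3.} Form $D_r$ by \eqref{eq:design} from the array $B_r$ and
the offsets
\begin{equation}\label{eq:offset}
\delta_{r,j}:=\frac{t-p_{r,j}+\gamma_{r,j}}{t}.
\end{equation}
\end{itemize}
\end{algorithm}

The entry of $D_r$ in stratum $j=(\ell,k)$ is thus
$\{t(\ell-1)+p_{r,j}-\gamma_{r,j}\}/(nt)$, a uniform point in the $p_{r,j}$th
of the $t$ equal subintervals of that stratum. The pattern $c_{r,j}=r$ gives
the SLH scheme of \citet[Algorithm~1]{Chen2014}, whose estimator is denoted by
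$L_{n,t}^{SLH}$. (They index the $\gamma$'s by matrix position instead of by
stratum. Given the $B_r$, this only renames independent uniform variables.)

\begin{proposition}\label{prop:pattern}
The batches produced by Algorithm~\ref{alg:pattern} have
\begin{enumerate}
\item[(i)] the SLH distribution, if $c$ is a fixed pattern without ties;
\item[(ii)] the ILH distribution, if $c$ is drawn uniformly from all patterns,
independently of Step~1.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each map $r\mapsto c_{r,j}$ is a fixed permutation, so the maps
$r\mapsto\pi_j(c_{r,j})$ are independent uniform permutations, as under SLH.

(ii) Whatever the outcome of Step~1, the labels are independent and uniform on
$Z_t$. Hence the offsets \eqref{eq:offset} are independent $U[0,1)$ variables,
independent of $B_1,\dotsc,B_t$.
\end{proof}

\subsection{Monotonicity Condition}\label{subsec:mono}

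We use the hypothesis of \citet[\S~3.2]{Chen2014}.

\begin{definition}
The function $v_n$ is \emph{monotonic} if, for each stratum $j$, either
$H(\Delta;B)$ is nondecreasing in $\delta_j$ for all $B$ and all values of the
other offsets, or it is nonincreasing in $\delta_j$ for all of them.
\end{definition}

The direction may differ between strata, even on the same axis. The next lemma
says that it never hurts to move a batch to an unused symbol.

\begin{lemma}\label{lm:untie}
Let $v_n$ be monotonic and let $\varphi:\mathbb{R}\to[0,\infty)$ be convex.
Suppose that $c'$ is obtained from a pattern $c$ by changing one entry
$c_{r,j}=a$ to a symbol $a'$ that $c$ does not use in stratum $j$. Then
$\E[\varphi(L_{c'})]\le\E[\varphi(L_c)]$.
\end{lemma}

\begin{proof}
Write $L_c=Y+Z$, where $Y=v_n(D_r)/t$ is the contribution of batch $r$ and $Z$
is that of the other batches. Interchange the values $\pi_j(a)$ and
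$\pi_j(a')$, leaving the rest of Step~1 as it is, and let $Y'$ and $Z'$ be the
new contributions under $c$. Under $c'$, batch $r$ receives the same two
labels in the opposite order, while the other batches behave as under $c$. The
estimators therefore take the following values:
\[
\begin{array}{c|cc}
 & \text{before the interchange} & \text{after the interchange}\\ \hline
L_c    & Y+Z  & Y'+Z'\\
L_{c'} & Y'+Z & Y+Z'
\end{array}
\]
Since $c$ does not use $a'$ in stratum $j$, every label that changes under $c$
goes from $\pi_j(a)$ to $\pi_j(a')$. By \eqref{eq:offset} and monotonicity,
$Y'-Y$ and $Z'-Z$ are both nonnegative or both nonpositive. So the two numbers
in the second row lie between the two in the first row. The rows have the same
sum, and hence convexity gives
\[
\varphi(Y'+Z)+\varphi(Y+Z')\le\varphi(Y+Z)+\varphi(Y'+Z').
\]
The interchange preserves the distribution of the draws in Step~1. Taking
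expectations thus yields $2\E[\varphi(L_{c'})]\le2\E[\varphi(L_c)]$.
\end{proof}

Repeating this move gives the theorem. Its last assertion is Theorem~3.3 of
\citet{Chen2014}.

\begin{theorem}\label{thm:main}
Let $v_n$ be monotonic. For all $n$, $m$, and $t$, and every convex
$\varphi:\mathbb{R}\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\E[\varphi(L_{n,t}^{SLH})]\le\E[\varphi(L_{n,t}^{ILH})].
\end{equation}
In particular, $\var(L_{n,t}^{SLH})\le\var(L_{n,t}^{ILH})$.
\end{theorem}

\begin{proof}
Start from any pattern $c$. A stratum with a tie has an unused symbol, because
there are $t$ batches and $t$ symbols. Give that symbol to one of the tied
batches. This increases the number of symbols in use in the stratum, so
finitely many such moves remove all ties. By Lemma~\ref{lm:untie} and
Proposition~\ref{prop:pattern}(i),
\[
\E[\varphi(L_{n,t}^{SLH})]\le\E[\varphi(L_c)].
\]
Averaging over $c$ gives \eqref{eq:convex}, by
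Proposition~\ref{prop:pattern}(ii). For the variances, take
$\varphi(y)=(y-\mu)^2$ and minimize both sides over $\mu\in\mathbb{R}$.
\end{proof}

All expectations above are of nonnegative variables, so no moment assumption
is needed; a variable without a finite second moment has variance $+\infty$.

\begin{example}
Take $n=m=1$, $t=2$, and $v_1(\xi)=\xi$. A pattern with a tie puts both points
in the same random half of $(0,1]$, and $\var(L_c)=7/96$. A pattern without a
tie puts them in opposite halves, and $\var(L_c)=1/96$, the SLH value. Half of
the patterns are of each kind, and the average $1/24$ is the ILH value.
\end{example}

\begin{example}
The direction of monotonicity cannot be allowed to depend on the other
offsets. Take $n=1$, $m=t=2$, and
$v_1(\xi)=(\xi^1-\frac12)(\xi^2-\frac12)$. Under SLH the two batch values have
covariance $(-1/16)^2>0$, so slicing increases the variance.
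\end{example}

\subsection{Two-Stage Linear Program}\label{subsec:2stage}

We recall from \citet[\S~3.3]{Chen2014} how the hypothesis is checked in
practice. Suppose that $G(x,\xi)$ is monotone in each $\xi^k$, in a direction
that depends only on $k$. Averaging over scenarios and minimizing over $x$
preserve these directions, so $v_n$ is monotonic. This covers a deterministic
first-stage cost plus a finite recourse cost
\[
Q(x,\xi)=\inf\{q^Ty: Wy\le h-Tx,\ y\ge0\},
\]
where $W$ and $T$ are fixed and each random entry of $q$ and $h$ is a
nondecreasing function of its own coordinate of $\xi$. Indeed, raising an
entry of $h$ enlarges the feasible set, and raising an entry of $q$ cannot
lower the cost of any $y\ge0$. For such programs, \eqref{eq:convex} shows that
SLH is at least as good as ILH in mean absolute error and in mean squared
error, about either $\E[v_n(D)]$ or the true optimal value.

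\subsection{Relation to Earlier Proofs}\label{subsec:compare}

Once its citations are unfolded, the proof of \citet{Chen2014} has four parts:
\begin{enumerate}
\item[(a)] reduce the variance to covariances, and describe the joint
distribution of two batches;
\item[(b)] verify that two offsets in the same stratum are negatively quadrant
dependent;
\item[(c)] extend this property to monotone functions of $nm$ independent
pairs, by Lehmann's induction;
\item[(d)] pass from quadrant dependence to the sign of a covariance, by
Hoeffding's covariance identity.
\end{enumerate}
That proof can be abbreviated by averaging out the $B_r$ and quoting the
theorem of \citet{McKay1979} in dimension $nm$, but the quoted theorem
contains (b)--(d). Quoting the negative association of random permutations and
its closure properties \citep{JoagDev1983} likewise moves the work elsewhere.
One can also replace (b) and (d) by a computation with Chebyshev's sum
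inequality. This still needs (a), a correlation inequality in one variable,
and its extension to $nm$ variables, and it compares only variances.

The proof above has none of the four parts. It evaluates no joint probability
or moment, and its one inequality, between four real numbers, holds outcome by
outcome. The move is repeated, but always for the same function $v_n$, so no
property has to be carried through conditioning or integration.

The negative correlation of batch values \citep[Lemma~3.2]{Chen2014} now
becomes a consequence. Under SLH the batches are exchangeable, and each is an
ordinary Latin hypercube design because its own labels are independent and
uniform. For $t\ge2$ and finite second moments, Theorem~\ref{thm:main}
therefore gives
\[
(1-t^{-1})\,\cov[v_n(D_r),v_n(D_s)]
=\var(L_{n,t}^{SLH})-\var(L_{n,t}^{ILH})\le0,\qquad r\ne s.
\]

\section{Conclusions and Future Work}\label{sec:dis}

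We have derived the finite-sample comparison of SLH and ILH from a single
interchange, under the original monotonicity condition. The proof shows that
SLH is at least as good as every pattern, for all nonnegative convex losses at
once, and ILH is just the uniform mixture of the patterns. Taking $n=1$
recovers the theorem of \citet{McKay1979}.

We have not revisited the asymptotic variance formulas of \citet{Chen2014} or
their orthogonal-array designs. Those designs also make the arrays
$B_1,\dotsc,B_t$ dependent, whereas our interchange leaves the arrays fixed.
It would be interesting to find a move on the arrays, and a matching condition
on $v_n$, that give a finite-sample comparison in that setting.

\begin{thebibliography}{99}\small

\bibitem[Ben-Hamou et~al.(2018)]{BenHamou2018}
Ben-Hamou, A., Y. Peres, J. Salez. 2018. Weighted sampling without
replacement. \emph{Brazilian Journal of Probability and Statistics} {\bf 32}
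657--669. arXiv:1603.06556.

\bibitem[Chen et~al.(2014)]{Chen2014}
Chen, J., C.~H. Lim, P.~Z.~G. Qian, J. Linderoth, S.~J. Wright. 2014.
Validating sample average approximation solutions with negatively dependent
batches. arXiv:1404.7208.

\bibitem[Goldstein et~al.(2011)]{Goldstein2011}
Goldstein, L., Y. Rinott, M. Scarsini. 2011. Stochastic comparisons of
stratified sampling techniques for some Monte Carlo estimators.
\emph{Bernoulli} {\bf 17} 592--608.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association} {\bf 58}
13--30.

\bibitem[Hoshino and Takemura(2000)]{Hoshino2000}
Hoshino, N., A. Takemura. 2000. On reduction of finite-sample variance by
extended Latin hypercube sampling. \emph{Bernoulli} {\bf 6} 1035--1050.

\bibitem[Joag-Dev and Proschan(1983)]{JoagDev1983}
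Joag-Dev, K., F. Proschan. 1983. Negative association of random variables with
applications. \emph{Annals of Statistics} {\bf 11} 286--295.

\bibitem[Karlin(1974)]{Karlin1974}
Karlin, S. 1974. Inequalities for symmetric sampling plans I. \emph{Annals of
Statistics} {\bf 2} 1065--1094.

\bibitem[Lehmann(1966)]{Lehmann1966}
Lehmann, E.~L. 1966. Some concepts of dependence. \emph{Annals of Mathematical
Statistics} {\bf 37} 1137--1153.

\bibitem[Lorentz(1953)]{Lorentz1953}
Lorentz, G.~G. 1953. An inequality for rearrangements. \emph{American
Mathematical Monthly} {\bf 60} 176--179.

\bibitem[Luh and Pippenger(2014)]{Luh2014}
Luh, K., N. Pippenger. 2014. Large-deviation bounds for sampling without
replacement. \emph{American Mathematical Monthly} {\bf 121} 449--454.

\bibitem[Mak et~al.(1999)]{Mak1999}
Mak, W.-K., D.~P. Morton, R.~K. Wood. 1999. Monte Carlo bounding techniques
for determining solution quality in stochastic programs. \emph{Operations
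Research Letters} {\bf 24} 47--56.

\bibitem[McKay et~al.(1979)]{McKay1979}
McKay, M.~D., R.~J. Beckman, W.~J. Conover. 1979. A comparison of three
methods for selecting values of input variables in the analysis of output from
a computer code. \emph{Technometrics} {\bf 21} 239--245.

\bibitem[Qian(2012)]{Qian2012}
Qian, P.~Z.~G. 2012. Sliced Latin hypercube designs. \emph{Journal of the
American Statistical Association} {\bf 107} 393--399.

\bibitem[Shao(2000)]{Shao2000}
Shao, Q.-M. 2000. A comparison theorem on moment inequalities between
negatively associated and independent random variables. \emph{Journal of
Theoretical Probability} {\bf 13} 343--356.

\bibitem[Tchen(1980)]{Tchen1980}
Tchen, A.~H. 1980. Inequalities for distributions with given marginals.
\emph{Annals of Probability} {\bf 8} 814--827.

\end{thebibliography}

\end{document}
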